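# Appointment Scheduling with Arbitrary Nondecreasing Costs: A Quasi-Polynomial Approximation Scheme for Independent Durations, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider appointment scheduling for $n$ jobs in a fixed order, with random integer durations of at most $\bar p$. The waiting and idling costs are arbitrary nondecreasing piecewise linear functions with integer break points. Ge et al. [2014] proved that this problem has an integer optimal solution, but their algorithm requires convex costs and a condition on the slopes. For independent durations we give an approximation scheme that requires neither. For fixed $\epsilon$, it finds a $(1+\epsilon)$-optimal schedule in time $2^{O(\log^5 N)}$, up to a factor polynomial in the input length. Here $N$ is $n\bar p$ times the ratio of the summed maxima of the cost functions to the optimal cost, which is assumed positive. When the input includes a limit on the session length, quasi-polynomial time is necessary: under the Exponential Time Hypothesis, and for small fixed $\epsilon$, the exponent 5 cannot be replaced by any number below 2. Independence cannot be dropped either. For a joint distribution given by samples, approximation within $2^{\log^{1-\alpha}n}$ is NP-hard for every $\alpha>0$, even when every cost function is $(x-2)^+$.

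**Subject Classifications:** Health Care; Scheduling; Stochastic Programming; Approximation Schemes; Computational Complexity

**Area of Review:** Optimization

## 1 Introduction

In appointment scheduling, a planner assigns a time to each job of a given sequence before the job durations are known. A job that ends after the next appointment makes its successor wait and incurs an overage cost. A job that ends before it leaves the processor idle and incurs an underage cost. The planner minimizes the expected total cost.

These costs take many shapes. A clinic may be penalized whenever a patient waits more than thirty minutes. A short gap in an operating room may be harmless while a long one is expensive. Ge et al. [2014] observed that on an integer time grid every such cost is piecewise linear. They proved that an integer optimal schedule exists for all nondecreasing costs of this kind.

Their algorithm covers a much smaller class. The costs must be convex, and the smallest underage and overage slopes of each job must add up to at least the largest underage slope of the next job. This excludes both examples above, and in general it excludes quadratic underage costs. We study what can be computed for the whole class, and obtain the following results.

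- The algorithms of Begen and Queyranne [2011] and Ge et al. [2014] rest on L-convexity. For independent durations, we give a deterministic approximation scheme that uses only monotonicity of the costs (Theorem 1). Its running time is quasi-polynomial in the number of jobs, the largest duration, and the ratio of the largest cost values to the optimum. It follows from a structural fact: quasi-polynomially many functions suffice to bound both tails of every completion time under every integer schedule, and the bounds can be verified one job at a time (Theorem 2).

- Ge et al. [2014] obtain a running time polynomial in $n$ and $\bar p$ for their class. For general costs and a given session limit, we show that a quasi-polynomial running time is unavoidable under the Exponential Time Hypothesis (ETH). Without a session limit we prove a weaker statement: under ETH there is no fully polynomial scheme, even with identical linear underage costs (Theorem 3).

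- The 2011 version of Ge et al. [2014] suggests that their convex relaxation of the sampling problem remains a useful approximation when the slope condition fails. We show that, unless P = NP, no polynomial time method has even a polylogarithmic guarantee there. This holds with identical convex costs that have one break point (Theorem 4).

Section 2 sets up the model, and Section 3 gives the approximation scheme. Sections 4 and 5 prove the lower bounds for independent durations and for samples. Section 6 lists what remains open.

We first review related work. Denton and Gupta [2003] formulate the problem with linear costs as a stochastic linear program. Kaandorp and Koole [2007] and Begen and Queyranne [2011] exploit discrete convexity, and Begen et al. [2012] analyze sampling. Schulz and Udwani [2019] give a 2-approximation for convex piecewise linear costs in a robust model with interval uncertainty. Khalilpourazari and Hashemi Doulabi [2026] propagate exact completion time distributions inside a mixed-integer program. We know of no earlier approximation guarantee for the stochastic problem with general monotone costs. It is a Markov decision problem without observations, and such problems are NP-hard in general (Papadimitriou and Tsitsiklis [1987]).

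Several of our tools are borrowed. Geometric rounding of monotone functions is used by Halman et al. [2009]. The enumeration of approximate profiles over a dyadic decomposition appears in Bansal et al. [2006]. The merging of summaries along a binary counter goes back to Bentley and Saxe [1980] and Munro and Paterson [1980]. The new step is to keep rounding errors from compounding over $n$ successive jobs. In the lower bounds, chains in which one cut encodes a choice follow Dvořák and Knop [2015] and Pilipczuk and Wahlström [2015]. Groups of square-root size are in the spirit of Aaronson et al. [2014].

## 2 The Model and the Completion Time Distributions

There are $n\ge2$ jobs, and job $i$ has a random duration $p_i\in\{0,\dots,\bar p\}$. A schedule is a vector $A$ with
$$0=A_1\le A_2\le\dots\le A_{n+1}\le H.$$
Here $A_{n+1}$ is the planned end of the session, and the integer $H\le n\bar p$ is the *session limit*. The completion times are $C_0=0$ and $C_i=\max(C_{i-1},A_i)+p_i$. They never exceed $T=2n\bar p$. The objective is
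$$g(A)=E\sum_{i=1}^n\Big[o_i\big((C_i-A_{i+1})^+\big)+u_i\big((A_{i+1}-C_i)^+\big)\Big],$$
and $g^*$ denotes its minimum. The following assumption holds throughout.

**Assumption 1.** The functions $u_i$ and $o_i$ are nondecreasing, vanish at zero, and are affine on $[x,x+1]$ for every integer $x\ge0$.

The input lists the cost values at $0,\dots,T$ and the probabilities, all as rational numbers. The next lemma holds for any joint distribution. Its first part is Theorem 1 of Ge et al. [2014], which we reprove in order to cover the session limit. Its second part shows that $H=n\bar p$ is their model, and we refer to this case as having *no session limit*.

**Lemma 1.** There is an integer optimal schedule. If $H=n\bar p$, removing all constraints except $A_1=0$ does not change $g^*$.

**Proof.** Let $\theta$ be uniform on $[0,1)$ and replace each $A_i$ by $\lfloor A_i+\theta\rfloor$. The result is feasible, and its completion times are $\lfloor C_i+\theta\rfloor$. The new value of $C_i-A_{i+1}$ is the floor or the ceiling of the old value, and its mean is the old value. By Assumption 1, the rounded schedule has expected cost $g(A)$.

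For the second part, suppose $A_{i+1}<A_i$. Raising $A_{i+1}$ to $A_i$ shortens one wait and changes nothing else. Next suppose $A_{i+1}$ exceeds the largest possible value of $C_i$. Lowering $A_{i+1},\dots,A_{n+1}$ by the excess shortens one idle period and changes no other cost. Applying these steps in increasing order of $i$ gives a nondecreasing vector with $A_{i+1}\le i\bar p$. □

We measure the size of the costs by
$$\Gamma=\sum_{i=1}^n\big(u_i(T)+o_i(T)\big),\qquad N=n\bar p\,\Gamma/g^*\quad(\text{when }g^*>0).$$

In the rest of this section and in Section 3, schedules are integer and we make one further assumption.

**Assumption 2.** The durations are independent.

Functions of time are defined on $\mathcal T=\{0,\dots,T\}$ and are extended by zero to the negative integers. Products, powers and inequalities are pointwise. Let $\mathcal F$ be the set of nondecreasing functions from $\mathcal T$ to $[0,1]$, and let $\mathbf 1$ be the constant function 1 on $\mathcal T$.

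Fix a schedule. For a *block* $B=(j,i]=\{j+1,\dots,i\}$ of jobs, put
$$X_B=\sum_{k\in B}p_k,\qquad Y_B=\max_{k\in B}\,(A_k+p_k+\dots+p_i).$$
Then $C_i=\max(C_j+X_B,Y_B)$. Define
$$Q_BF(t)=E\,F(t-X_B),\qquad K_BF(t)=E\big[F(t-X_B)\,1\{Y_B\le t\}\big],\qquad w_B(t)=\Pr(Y_B>t).$$
Both operators are linear and order preserving, and both map $\mathcal F$ into itself. The operator $K_B$ carries a distribution function through the block. The operator $Q_B$ does so while ignoring the appointments, and therefore *does not depend on the schedule*. We write $K_i$ for $K_{\{i\}}$, which depends on the schedule only through $A_i$.

Since $Y_B\ge X_B$, we have $K_B\mathbf 1=1-w_B$. If $B'$ immediately follows $B$, independence gives the first identity below, and applying it to $\mathbf 1$ gives the second:
$$K_{B\cup B'}=K_{B'}K_B,\qquad w_{B\cup B'}=w_{B'}+K_{B'}w_B. \tag{1}$$
The distribution function $F_i$ of $C_i$ satisfies $F_0=\mathbf 1$ and $F_i=K_iF_{i-1}=1-w_{(0,i]}$.

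We also use the inequality of Harris [1960]: a nondecreasing function and a nonincreasing function of the same independent random variables have nonpositive covariance. For $F\in\mathcal F$ and $t,t'\in\mathcal T$, it gives
$$E\big[F(t-X_B)\,1\{Y_B>t'\}\big]\le Q_BF(t)\,w_B(t'). \tag{2}$$

## 3 Envelopes and a Quasi-Polynomial Time Algorithm

From now on, running times omit a factor polynomial in the input length.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$ be rational. A deterministic algorithm finds a schedule $\hat A$ with
$$g(\hat A)\le(1+\epsilon)g^*+\delta\Gamma$$
in time $2^{O(\epsilon^{-1}\log^5(n\bar p/\delta))}$. If $g^*>0$, a schedule of cost at most $(1+\epsilon)g^*$ can be found in time $2^{O(\epsilon^{-1}\log^5(N/\epsilon))}$, without prior knowledge of $N$.

Before the proof, we comment on $N$. Suppose some job has $u_i(1),o_i(1)\ge c$, and no value of its duration has probability above $1-\beta$. Then $C_i\ne A_{i+1}$ with probability at least $\beta$, so $g^*\ge c\beta$. Hence $N$ is polynomial in $n\bar p$ whenever $1/c$, $1/\beta$ and the cost values are. This allows quadratic, concave and fixed-charge costs.

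The natural algorithm is a dynamic program whose state is a rounded version of $F_i$. Rounding after every job compounds the error $n$ times, however, and the accuracy then needed produces exponentially many states. The next theorem removes this obstacle.

**Theorem 2.** Let Assumption 2 hold, with $\epsilon,\delta$ as above. There are families $\mathcal L_i,\mathcal U_i\subset\mathcal F$, with $\mathcal L_0=\mathcal U_0=\{\mathbf 1\}$, that depend on neither the schedule nor the costs and can be listed in time $2^{O(\epsilon^{-1}\log^5(n\bar p/\delta))}$. For every integer schedule one can choose $L_i\in\mathcal L_i$ and $U_i\in\mathcal U_i$ so that, for $i=1,\dots,n$,
$$L_i\le K_iL_{i-1},\qquad U_i\ge K_iU_{i-1}, \tag{3}$$
$$1-L_i\le(1+\epsilon)(1-F_i)+\delta,\qquad U_i\le(1+\epsilon)F_i+\delta. \tag{4}$$

The proof starts by showing that, once $Q_BF$ is known, the function $K_BF$ has a short approximate description. It is essential that the relative error is proportional to $w_B$.

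**Lemma 2.** Let $F\in\mathcal F$ and $\eta,\tau\in(0,1/2]$. Write $a=Q_BF$, $b=K_BF$ and $w=w_B$. Then $\mathcal T$ can be split into $O(\eta^{-1}\log(1/\tau))$ intervals such that, on each interval $J$, either $b$ or $b-a$ has oscillation (maximum minus minimum) at most $\eta\min_J(bw)+\tau$.

**Proof.** The functions $a$, $b$ and $w$ are monotone. On the interval where $w>1/2$, cut wherever $b$ passes one of the levels $\tau(1+\eta/2)^r$, $r\ge0$. On each piece, the oscillation of $b$ is at most $\tau$ or at most $(\eta/2)\min b\le\eta\min(bw)$.

Now consider the interval where $w\le1/2$. By (2), $0\le a-b\le aw$, and so $b\ge a/2$. Cut wherever $a$ or $w$ passes a level $2^r\tau$, $r\ge0$. This gives $O(\log(1/\tau))$ cells. On a cell with $a\le\tau$ or $w\le\tau$ we have $0\le a-b\le\tau$, and no further cut is needed.

On any other cell $[t_0,t_1]$, both $a$ and $w$ vary by a factor of at most 2. Write $a-b=f_1-f_2$, where
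$$f_1(t)=E\big[F(t-X_B)1\{Y_B>t_0\}\big],\qquad f_2(t)=E\big[F(t-X_B)1\{t_0<Y_B\le t\}\big].$$
Both functions are nondecreasing, and $0\le f_2\le f_1$. Let $\beta>0$ be the minimum of $bw$ on the cell, attained at $t$. By (2),
$$f_1(t_1)\le a(t_1)w(t_0)\le4a(t)w(t)\le8\beta.$$
Cut wherever $f_1+f_2$ passes a multiple of $\eta\beta$. This gives at most $16/\eta+1$ pieces, and on each of them $f_1-f_2$ has oscillation at most $\eta\beta$. □

Let $s=O(\eta^{-1}\log(1/\tau))$, with a sufficiently large absolute constant. A *code* $\kappa$ is a partition of $\mathcal T$ into at most $s$ intervals, together with a pair $\sigma\in\{0,1\}$, $c\in\tau\mathbb Z\cap[-2,2]$ for each interval. For a function $a$, we write $\kappa[a]$ for the function that equals $\sigma a+c$ on each interval.

**Lemma 3.** In the setting of Lemma 2, the following hold.

(a) Some code satisfies $b\le\kappa[a]\le(1+\eta w)b+2\tau$.

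(b) If $G=b-\theta w-e$ with $\theta,e\in[0,1/4]$, some code satisfies $G-2\eta w-3\tau\le\kappa[a]\le G$.

**Proof.** On each interval of Lemma 2, choose $\sigma$ so that $b-\sigma a$ has the stated oscillation. For (a), let $c$ be the maximum of $b-\sigma a$, rounded up to $\tau\mathbb Z$. For (b), also cut wherever $w$ passes a level $\tau(1+\eta)^r$. On each new interval, $G-\sigma a$ has oscillation at most $2\eta\min w+2\tau$. Let $c$ be its minimum, rounded down. In both cases $|c|\le2$. □

**Proof of Theorem 2.** Set
$$d=\lfloor\log_2n\rfloor+1,\qquad\eta=\frac{\epsilon}{4d\lceil\log_2(2/\delta)\rceil},\qquad\rho=\frac{\delta}{4n},\qquad\tau=\frac{\rho^2}{2}.$$
For $0\le\ell\le d$, let $q_\ell=1/(1-\ell\eta)\in[1,2]$ and $e_\ell=(2^{\ell+1}-2)\rho$.

The *level* of an index $i\in\{1,\dots,n\}$ is the largest $\ell$ such that $2^\ell$ divides $i$. Put $i^-=i-2^\ell$ and $B_i=(i^-,i]$. We use two tilings.

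- (T1) If $i$ has level $\ell$, then $B_i$ consists of the blocks $B_{i-2^r}$ for $r=\ell-1,\dots,0$, followed by $\{i\}$. The index $i-2^r$ has level $r$.
- (T2) The block $(0,i]$ is tiled by $B_i,B_{i^-},B_{(i^-)^-},\dots$, with one block for each nonzero binary digit of $i$.

*The families.* Let $i$ have level $\ell$, and let clip denote truncation to $[0,1]$. For each $L\in\mathcal L_{i^-}$ and each code $\kappa$, the family $\mathcal L_i$ contains the function
$$t\mapsto\operatorname{clip}\Big(\max_{0\le t'\le t}\kappa[Q_{B_i}L](t')\Big). \tag{5}$$
For each $U\in\mathcal U_{i^-}$ and each code $\kappa$, put
$$V_0=\Big(\big(\kappa[Q_{B_i}(U^{q_\ell})]\big)^+\Big)^{1/q_\ell}+e_\ell.$$
Use a fixed numerical routine to compute a function $V$ with values in $(\rho/2)\mathbb Z$ and $V_0\le V\le V_0+\rho$. This takes polynomial time, because the exponents are rational and lie in $[1/2,2]$. The family $\mathcal U_i$ contains
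$$t\mapsto\operatorname{clip}\Big(\min_{t\le t'\le T}V(t')\Big). \tag{6}$$
No schedule enters these definitions. By (T2), each member is determined by at most $d$ codes, and it is computable from them in polynomial time. The logarithm of the size of each family is therefore
$$O\big(ds\log(T/\tau)\big)=O\big(\epsilon^{-1}\log^5(n\bar p/\delta)\big).$$

*The lower envelopes.* Fix a schedule and define $\Psi_{B,\theta}F=K_BF-\theta w_B$. This map is order preserving in $F$ and nonincreasing in $\theta$. It satisfies $\Psi_{B,\theta}(F-c)\ge\Psi_{B,\theta}F-c$ for constants $c\ge0$. By (1), consecutive blocks compose with no increase in $\theta$:
$$\Psi_{B',\theta}\Psi_{B,\theta}=\Psi_{B\cup B',\theta}.$$
We choose the $L_i$ in increasing order of $i$, so that (3) holds and
$$L_i\ge\Psi_{B_i,\,2(\ell+1)\eta}L_{i^-}-2^{\ell+1}\rho, \tag{7}$$
where $\ell$ is the level of $i$. Suppose this has been done for all smaller indices. The blocks in (T1) have levels below $\ell$, and $\sum_{r<\ell}2^{r+1}\rho=e_\ell$. Composing (7) along (T1), and using $K_i=\Psi_{\{i\},0}$, gives
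$$K_iL_{i-1}\ge G:=\Psi_{B_i,\,2\ell\eta}L_{i^-}-e_\ell.$$
Both $2\ell\eta$ and $e_\ell$ are at most $1/4$. So Lemma 3(b) applies with $F=L_{i^-}$. Define $L_i$ by (5) from the code it provides.

The coded function is at most $K_iL_{i-1}$, which lies in $\mathcal F$. Hence $L_i\le K_iL_{i-1}$. Also $L_i\ge G-2\eta w_{B_i}-3\tau$, which gives (7) because $3\tau\le2\rho$. This completes the induction.

Composing (7) along (T2) now yields
$$L_i\ge F_i-2d\eta(1-F_i)-2i\rho.$$
This implies the first inequality in (4).

*The upper envelopes.* Here the error must be small relative to $F_i$ itself, so we use a different family of maps. For $F\ge0$ and $q\ge1$, define $\Phi_{B,q}F=\big(K_B(F^q)\big)^{1/q}$. This map is order preserving. By (1), Minkowski's inequality and Hölder's inequality, respectively,
$$\Phi_{B',q}\Phi_{B,q}=\Phi_{B\cup B',q},\qquad\Phi_{B,q}(F+c)\le\Phi_{B,q}F+c\quad(c\ge0),$$
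$$\Phi_{B,q}F\le(1-w_B)^{1/q-1/q'}\,\Phi_{B,q'}F\qquad(q<q'). \tag{8}$$
In particular, $\Phi_{B,q}$ is nondecreasing in $q$. The factor in (8) will pay for the rounding.

We choose the $U_i$ inductively so that (3) holds and
$$U_i\le\Phi_{B_i,\,q_{\ell+1}}U_{i^-}+2^{\ell+1}\rho. \tag{9}$$
Write $q=q_\ell$, $w=w_{B_i}$ and $b=K_{B_i}(U_{i^-}^q)$. Composing (9) along (T1), and using $K_i=\Phi_{\{i\},1}$, gives
$$K_iU_{i-1}\le\Phi_{B_i,q}U_{i^-}+e_\ell=b^{1/q}+e_\ell.$$
Take the code of Lemma 3(a) for $F=U_{i^-}^q\in\mathcal F$, and define $U_i$ by (6). Then $V\ge K_iU_{i-1}$. Since the right side lies in $\mathcal F$, we get $U_i\ge K_iU_{i-1}$.

In the other direction, $1/q\in[1/2,1]$ and $2\tau=\rho^2$ give
$$U_i\le V\le\big((1+\eta w)b+2\tau\big)^{1/q}+e_\ell+\rho\le(1+\eta w)\,b^{1/q}+2^{\ell+1}\rho.$$
By (8), $b^{1/q}\le(1-w)^\eta\,\Phi_{B_i,q_{\ell+1}}U_{i^-}$. Moreover $(1+\eta w)(1-w)^\eta\le(1+\eta w)(1-\eta w)\le1$. This proves (9).

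Composing (9) along (T2) yields
$$U_i\le F_i^{\,1-d\eta}+\delta/2.$$
Where $F_i\ge\delta^2/4$, we have $F_i^{-d\eta}\le\exp(\epsilon/2)\le1+\epsilon$. Elsewhere, $F_i^{1-d\eta}\le F_i^{1/2}\le\delta/2$. This proves the second inequality in (4). □

**Proof of Theorem 1.** We build a layered network. Layer 0 has the single node $(0,\mathbf 1,\mathbf 1)$. For $i\ge1$, the nodes of layer $i$ are the triples $(x,L,U)$ with $x\in\{0,\dots,H\}$, $L\in\mathcal L_i$ and $U\in\mathcal U_i$. The entry $x$ stands for $A_{i+1}$.

An arc joins $(x,L,U)$ in layer $i-1$ to $(x',L',U')$ in layer $i$ if
$$x'\ge x,\qquad L'\le K_iL,\qquad U'\ge K_iU,$$
where $K_i$ is formed with $A_i=x$. A node $(x,L,U)$ of layer $i\ge1$ has length
$$\sum_{t=0}^{x-1}\big[u_i(x-t)-u_i(x-t-1)\big]U(t)+\sum_{t=x}^{T-1}\big[o_i(t-x+1)-o_i(t-x)\big]\big(1-L(t)\big).$$
All the brackets are nonnegative. With $L=U=F_i$, this expression is the expected cost of job $i$.

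A path through all the layers defines a schedule, and induction along the path gives $L\le F_i\le U$ in layer $i$. So the length of the path is at least the cost of its schedule. Conversely, by Lemma 1 and Theorem 2, some path has length at most $(1+\epsilon)g^*+\delta\Gamma$. Computing a shortest path proves the first claim.

For the second claim, run this algorithm with accuracy $\epsilon/4$ and $\delta=1/2,1/4,\dots$. Evaluate each output exactly through $F_i=K_iF_{i-1}$, and stop when $\delta\Gamma\le(\epsilon/4)g(\hat A)$. This happens at the latest when $\delta\le\epsilon g^*/(4\Gamma)$. At that point $(1-\epsilon/4)g(\hat A)\le(1+\epsilon/4)g^*$, so $g(\hat A)\le(1+\epsilon)g^*$. □

The same network handles service guarantees and a limited choice of order.

**Corollary 1.** The first claim of Theorem 1 extends as follows.

(a) Suppose we add constraints, each requiring that a given waiting or idle time exceed a given threshold with probability at most a given level $\beta$. If an integer schedule $A$ meets them all, the algorithm finds a schedule of cost at most $(1+\epsilon)g(A)+\delta\Gamma$ that meets each of them at level $(1+\epsilon)\beta+\delta$.

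(b) Suppose the order is also a decision and the jobs have $k$ types, where a type fixes the distribution and both cost functions. Then the guarantee holds against the best order and schedule, with an additional factor $n^{O(k\log n)}$ in the running time.

**Proof.** For (a), each probability is bounded above by an entry of $1-L$ or of $U$. Delete the nodes at which this entry exceeds $(1+\epsilon)\beta+\delta$. By (4), the path for $A$ survives.

For (b), the operator $Q_B$ depends only on the number of jobs of each type in $B$. Take the union of the families over all such counts for the at most $d$ blocks in (T2). Let each node also record the type of its job and the numbers of each type used so far, and let the arcs enforce consistency of these records. □

## 4 A Lower Bound on the Running Time

We use ETH in the following form: satisfiability of 3-CNF formulas with $m_0$ clauses cannot be decided in time $2^{o(m_0)}$ (Impagliazzo et al. [2001]).

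**Theorem 3.** There is a constant $\epsilon_0>0$ for which the following hold, for instances with independent durations and $g^*>0$.

(a) Let the session limit be part of the input. Under ETH, no algorithm finds a $(1+\epsilon_0)$-optimal schedule in time $2^{O(\log^{2-\alpha}N)}$ for any $\alpha>0$, even when all underage costs are zero.

(b) In the same setting, finding such a schedule is NP-hard when $\Gamma/g^*$ is unrestricted.

(c) Let there be no session limit. Under ETH, no algorithm finds a $(1+\epsilon)$-optimal schedule in time polynomial in $N$ and $1/\epsilon$, even when the underage costs are linear and identical.

We first show that rare long durations let the cost functions compare distant appointments. Consider integer variables $y_1,\dots,y_{n+1}$ with $y_1=0$. A *test* $e$ is an inequality $y_i\ge y_j+c_e$ with $j<i$, an integer offset $c_e$ and a positive integer weight $\omega_e$. Its *span* is the open real interval $(j,i)$. A *class* is a nonempty set of tests with pairwise disjoint spans. Let $\nu(y)$ be the total weight of the tests that $y$ violates.

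**Lemma 4.** Let a set of tests be partitioned into $r$ classes with total weights $W_1,\dots,W_r$. Let $D$ be a positive integer with $|c_e|\le D$ for all $e$, and put
$$W=\sum_hW_h,\qquad\Pi=\prod_h(8rW_h^2),\qquad H_0=3Dn.$$
In time polynomial in $n$, $D$ and $W$, one can construct independent durations and overage costs with $\bar p\le2rH_0W$, $\Gamma\le16W^4\Pi^2$ and $E\sum_jp_j\le H_0/(4W)$. With zero underage costs and $A_j=3D(j-1)+y_j$, they have two properties:

(i) Every integer schedule has $g(A)\ge\nu(y)$.

(ii) If $|y_j|\le D$ for all $j$, then $A$ is nondecreasing and $g(A)\le\nu(y)+1/2$.

**Proof.** Put $\lambda_1=1/(16W^3\Pi)$ and $\lambda_{h+1}=\lambda_h/(8rW_hW_{h+1})$. Then $\lambda_h\ge\lambda_1/\Pi$ for all $h$. The numbers $W_h\lambda_h$ fall by a factor of at least 2 at each step, so
$$\sum_{h'>h}W_{h'}\lambda_{h'}\le\frac{\lambda_h}{4rW_h},\qquad\Lambda:=\sum_hW_h\lambda_h\le2W\lambda_1. \tag{10}$$

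Start with all durations and costs equal to zero. For each test $e$, of class $h$ and span $(j,i)$, take an independent Bernoulli variable $\xi_e$ with mean $\lambda_h$. Add $2hH_0\xi_e$ to $p_j$. At integer arguments $x$, add $(\omega_e/\lambda_h)1\{x>t_e\}$ to $o_{i-1}(x)$, where
$$t_e=2hH_0-3D(i-j)-c_e\ \ge\ 2(h-1)H_0.$$
The stated bounds follow from $\Gamma\le W\Pi/\lambda_1$ and $E\sum_jp_j\le2rH_0\Lambda$. We say that $e$ *fires* if $C_{i-1}-A_i>t_e$.

If $\xi_e=1$, then
$$C_{i-1}-A_i\ge A_j+2hH_0-A_i=t_e+(y_j+c_e-y_i).$$
So a violated test fires with probability at least $\lambda_h$. This proves (i).

For (ii), note that $A_{j+1}-A_j\ge D$. If all the Bernoulli variables are zero, nobody waits. Suppose that exactly one of them, $\xi_f$, equals 1, where $f$ has class $h'$ and its span starts at $j'$. The wait at appointment $i$ is zero if $j'\ge i$. Otherwise it is $(A_{j'}+2h'H_0-A_i)^+$, and the cases with $h'\le h$ are as follows.

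- If $h'<h$, the wait is at most $2(h-1)H_0\le t_e$.
- If $h'=h$ and $f\ne e$, disjointness of the spans forces $j'\le j-1$. The wait is at most $\big(2hH_0-3D(i-j+1)+2D\big)^+\le t_e$.
- If $f=e$, the test fires exactly when it is violated.

Two or more of the variables equal 1 with probability at most $\Lambda^2$. Hence $e$ fires with probability at most
$$\lambda_h1\{e\text{ is violated}\}+\sum_{h'>h}W_{h'}\lambda_{h'}+\Lambda^2.$$
Multiply by $\omega_e/\lambda_h$ and sum over $e$. By (10), $g(A)\le\nu(y)+1/4+4W^3\Pi\lambda_1=\nu(y)+1/2$. □

**Proof of Theorem 3.** We use the PCP theorem of Dinur [2007]. In polynomial time, it turns a formula with $m_0$ clauses into $m\le m_0(\log m_0)^{O(1)}$ constraints on pairs of variables over a fixed alphabet. If the formula is satisfiable, so are the constraints. Otherwise every assignment violates at least $\gamma m$ of them, where $\gamma\in(0,1]$ is an absolute constant. We may assume that there are at most $2m$ variables and, by repeating constraints, that $\gamma m\ge2$.

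*Requirements on differences.* Split the variables into $k$ groups of nearly equal size. A *label* of a group is an assignment to its variables that satisfies the constraints inside the group. Number the labels of all groups by distinct integers $t=1,\dots,Z$, so that $Z\le k2^{O(m/k)}$.

Encode label $t$ by $t+2Zt^2$, which is at most $\Delta:=3Z^3$. The difference of the encodings of two distinct labels $t,t'$ determines both labels. Indeed, its residue modulo $2Z$ determines $t-t'$, and the difference then determines $t+t'$. Let $S_v$ be the set of encodings of the labels of group $v$.

Let $m_{vv'}$ count the constraints between distinct groups $v$ and $v'$, and put $m_v=\sum_{v'}m_{vv'}$. Discard the groups with $m_v=0$, and add a dummy group 0. We list three kinds of weighted requirements on numbers $\pi_v$, in this order.

1. For each $v\ne0$, an opening requirement $\pi_v-\pi_0\in S_v$, of weight $m_v$.
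2. For each $v<v'$ with $m_{vv'}>0$, a requirement $\pi_{v'}-\pi_v\in S_{vv'}$, of weight $m_{vv'}$. The set $S_{vv'}$ consists of the differences for those label pairs that satisfy all $m_{vv'}$ constraints.
3. For each $v\ne0$, a closing requirement $\pi_0-\pi_v\in-S_v$, of weight $m_v$.

If a group has no label, or a set $S_{vv'}$ is empty, or the list is empty, satisfiability is decided at once. Otherwise the total weight $W_0$ satisfies $1\le W_0\le5m$.

*Gadgets.* Consider a requirement $\pi_{v'}-\pi_v\in\{x_1<\dots<x_s\}$ of weight $\omega$. Its gadget consists of the consecutive variables
$$P,\ M,\ z_0,\ a_1,b_1,z_1,\ \dots,\ a_s,b_s,z_s,\ P',\ M'.$$
We call $P$ and $M$ plus and minus *terminals* of $v$, and $P'$ and $M'$ plus and minus terminals of $v'$. Write $a_0=M$ and $b_{s+1}=P'$.

The *light* tests have weight $\omega$ and are $z_l\ge z_{l-1}$ for $l=1,\dots,s$. The *heavy* tests have weight $6m$. They are $z_0\ge P+4\Delta$, $M'\ge z_s$, and, for $l=1,\dots,s$,
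$$a_l\ge a_{l-1},\qquad z_l\ge a_l-x_l,\qquad b_l\ge z_{l-1}+x_l-4\Delta,\qquad b_{l+1}\ge b_l.$$
Place the gadgets in the listed order between $y_1$ and $y_{n+1}$. Their tests have distinct spans, each of length 2 or 3. Sorting them by length and by starting index modulo 3 gives at most six classes.

For each group $v$, including 0, form a *track* consisting of $y_1$, the plus terminals of $v$ in order, and $y_{n+1}$. Form a second track with the minus terminals. Heavy tests join consecutive members of each track. Their offsets are zero, except that for $v\ne0$ the first and last tests have offset $-\Delta$. Each track is a class of weight $O(km)$.

Apply Lemma 4 with $D=5\Delta$, and impose the session limit $H=H_0$. This limit says that $y_{n+1}\le0$.

*Satisfiable formulas.* Let the $\pi_v$ encode a satisfying assignment, and put $\pi_0=0$ and $y_{n+1}=0$. Set the plus terminals of $v$ to $\pi_v$ and the minus terminals to $-\pi_v$. In a gadget with $\pi_{v'}-\pi_v=x_l$, set every $a_j=M$ and every $b_j=P'$. Set $z_j=P+4\Delta$ for $j<l$ and $z_j=M'$ for $j\ge l$.

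The test $z_j\ge a_j-x_j$ holds for $j\ge l$ because $M'=M-x_l$. The test $b_j\ge z_{j-1}+x_j-4\Delta$ holds for $j\le l$ because $P'=P+x_l$. In the remaining cases both tests hold because the terminals and the $x_j$ lie in $[-\Delta,\Delta]$. All other heavy tests are immediate, and only light test $l$ is violated. Thus $\nu(y)=W_0$ and $|y_j|\le D$ for all $j$. By Lemma 4(ii),
$$g^*\le W_0+1/2. \tag{11}$$

*Unsatisfiable formulas.* Take any integer $y$ with $y_{n+1}\le0$. We claim that
$$\nu(y)\ge W_0+\gamma m. \tag{12}$$
This is clear if a heavy test is violated, so suppose that none is. Then the terminals of group 0 are all zero. The other terminals lie in $[-\Delta,\Delta]$ and are nondecreasing along their tracks.

Every gadget violates a light test, since otherwise $M'\ge P+4\Delta$. Call a gadget *tight* if it violates exactly one, say test $l$. In a tight gadget, the remaining tests give
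$$P'\ge P+x_l,\qquad M'\ge M-x_l. \tag{13}$$

Suppose that the opening and closing gadgets of $v$ are tight. By (13), there are $x,x'\in S_v$ such that all plus terminals of $v$ lie in $[x,x']$ and all its minus terminals lie in $[-x,-x']$. Therefore $x=x'$. Give $v$ the label encoded by $\pi_v=x$, and give all other groups arbitrary labels.

If the opening and closing gadgets of both $v$ and $v'$ are tight, and the gadget between them is tight too, then (13) gives $\pi_{v'}-\pi_v\in S_{vv'}$. In that case all constraints between the two groups hold. So every violated constraint can be charged to one of its five gadgets that is not tight. A gadget of weight $\omega$ is charged at most $\omega$ times, and if it is not tight it contributes at least $2\omega$ to $\nu(y)$. This proves (12).

*Parts (a) and (b).* By Lemma 1, Lemma 4(i), (11) and (12), the optimal values in the two cases differ by a factor greater than $1+\gamma/8$. Take $\epsilon_0=\gamma/8$. The cost of a given schedule can be evaluated in polynomial time, so a $(1+\epsilon_0)$-optimal schedule decides satisfiability. In both cases $g^*\ge1$, because some test is always violated.

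The construction has $n=O(k^2Z^2)$, $W=O(mn)$ and $r\le2k+8$. At most six classes are not tracks, so
$$\Pi\le(km)^{O(k)}(mn)^{O(1)}.$$
With $k=\lceil\sqrt m\rceil$, the number $N$ and the construction time are both $2^{O(\sqrt m\log m)}$. An algorithm as in (a) would then decide satisfiability in time $2^{o(m_0)}$. With one variable per group, the construction takes polynomial time, which proves (b).

*Part (c).* Take $k=\lceil\sqrt m\rceil$ again. Before applying Lemma 4, add the test $y_{n+1}\ge y_1$, with weight $6m(H_0+1)$, as a new class. Remove the session limit and set $u_i(x)=6mx$.

The total idle time lies between $A_{n+1}-\sum_jp_j$ and $A_{n+1}$. Since $W\ge6mH_0$, the expected underage cost lies between $6mA_{n+1}-1/4$ and $6mA_{n+1}$. A satisfiable formula therefore gives $g^*\le6mH_0+W_0+1/2$.

An unsatisfiable formula gives $g^*\ge6mH_0+W_0+\gamma m-1/4$. This follows from the underage cost if $y_{n+1}>0$, from the new test if $y_{n+1}<0$, and from (12) together with the underage cost if $y_{n+1}=0$. Accuracy $\epsilon=1/(6m(H_0+1))$ separates the two cases, and both $N$ and $1/\epsilon$ are $2^{O(\sqrt m\log m)}$. □

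## 5 The Sampling Problem

In the sampling problem of Begen et al. [2012] and Ge et al. [2014], the vector of durations is uniform on a given list of samples. Assumption 2 then fails in general, and approximation becomes much harder.

**Theorem 4.** For every fixed $\alpha>0$, it is NP-hard to approximate the sampling problem within a factor $2^{\log^{1-\alpha}n}$. This holds with no session limit, $\bar p=6$, $u_i(x)=o_i(x)=(x-2)^+$ for all $i$, and with $N$ and the number of samples polynomial in $n$.

**Proof.** Given a formula made of AND and OR gates, let $\mu\ge1$ be the least number of true variables in a satisfying assignment. Dinur and Safra [2004] show that, for every fixed $\alpha>0$, approximating $\mu$ within $2^{\log^{1-\alpha}m}$ is NP-hard, where $m$ is the size of the formula.

Assign the indices $2,\dots,n+1$ to the variables and gates, with every gate after its inputs and the output gate last. Write $A_j=3(j-1)+y_j$, with $y_1=0$. We specify a sample by integers $f_1,\dots,f_{n+1}$, through $p_j=3+f_{j+1}-f_j$. Then
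$$C_{j-1}-A_j=\max_{l<j}(y_l-f_l)-(y_j-f_j),$$
and job $j-1$ costs $(|C_{j-1}-A_j|-2)^+$. We use two kinds of samples, both with durations in $\{0,\dots,6\}$. In each, $c\in\{0,1\}$.

*The sample for $y_i\ge c$.* Put $f_1=0$, $f_i=2+c$, and $f_l=1$ otherwise. Every schedule has $C_{i-1}-A_i\ge2+c-y_i$, so the sample costs at least $(c-y_i)^+$. If $y$ is a 0–1 vector, every running maximum above is zero, and the cost is exactly $(c-y_i)^+$.

*The sample for $y_i\le c+\max_{l\in J}y_l$.* Here $J$ is a nonempty subset of $\{1,\dots,i-1\}$. Put $f_l=0$ for $l\in J$, $f_l=1$ for the other $l<i$, and $f_l=c-2$ for $l\ge i$. If $y_1,\dots,y_{i-1}\in\{0,1\}$, then
$$A_i-C_{i-1}=2+y_i-c-\max_{l\in J}y_l.$$
So the sample costs at least $(y_i-c-\max_{l\in J}y_l)^+$. If $y$ is a 0–1 vector, this is the whole cost. Indeed, $y_l-f_l$ lies in $\{-1,0,1\}$ for $l<i$ and in $\{2-c,3-c\}$ for $l\ge i$, so every other job is free.

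Include $n+1$ copies of the sample for each of the following mandatory conditions:

- $y_i\ge0$ and $y_i\le1+y_1$, for every $i\ge2$;
- $y_i\le\max_{l\in J}y_l$, for every OR gate $i$ with input set $J$;
- $y_i\le y_l$, for every AND gate $i$ and each of its inputs $l$;
- $y_{n+1}\ge1$.

For each variable $i$ of the formula, include one copy of the sample for $y_i\le y_1$.

Consider the cost of an integer schedule, summed over all samples. If $y$ is not a 0–1 vector, its first entry outside $\{0,1\}$ makes this sum at least $n+1$. The same bound holds for a 0–1 vector that violates a mandatory condition. For any other $y$, the variables with $y_i=1$ satisfy the formula, and the sum equals their number. Conversely, every satisfying assignment gives such a $y$ when the gates receive their truth values.

Since $\mu\le n$, Lemma 1 shows that $g^*$ equals $\mu$ divided by the number of samples. That number and $\Gamma$ are polynomial in $n$, and the theorem follows. □

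## 6 Final Remarks

For independent durations, monotone costs suffice for an approximation scheme that is quasi-polynomial in $N$. With a session limit, no polynomial scheme exists under ETH. For a general list of samples, a single convex break point already rules out polylogarithmic approximation unless P = NP. The scheme is a complexity result, and its network is too large for direct use.

Three questions remain. First, the exponent of $\log N$ lies between 2 and 5, and we have not determined it. Second, Theorem 3(a) uses the session limit. Without it, we exclude only a fully polynomial scheme, and a running time polynomial in $N$ for each fixed $\epsilon$ may still be possible. Third, the same theorem uses nonconvex overage costs that differ between jobs. Convex costs that violate the slope condition may admit faster schemes when the durations are independent.
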